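# BoostingTree beyond the square root: growth of the leading model, with application to convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The BoostingTree algorithm of Kocsis, György and Bán searches a tree of boosted models. Its authors proved that, after $t$ weak hypotheses have been computed, the leading model contains $\Omega(\sqrt t)$ of them. They observed about $t/\ln t$ in practice, and left open both the tightness of their bound and the rate of convergence. In this paper we address both questions for the unmodified algorithm. If the performance measure attains its maximum, as every ranking measure on a finite dataset does, the leading model asymptotically contains $\Theta(t)$ hypotheses. If the base algorithm has a one-step progress guarantee, we prove finite-time bounds of order $t$, $t/\ln t$ or $t^{2/3}$, depending on the learning curve and the exploration weights, with corresponding convergence rates. Each of these orders is exact on some instances. We also show that, with the original weights, least-squares boosting scored by its training loss stays at $O(\sqrt{t\ln t})$ on every nontrivial dataset, whereas a fixed geometric weight gives $\Omega(t/\ln t)$.

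**Keywords** Boosting · Random search · Convergence rate

## 1 Introduction

A boosting algorithm builds its model one weak hypothesis at a time. The search for each hypothesis becomes cheaper if it is constrained, for instance to a single feature. Different constraints give different continuations, so the reachable models form a tree. The BoostingTree algorithm of Kocsis et al. (2013) explores this tree in rounds. It extends several promising models, and then lengthens the best one, the *leader*, until it is the longest.

The price of this search is that most weak hypotheses may end up outside the leader. Let $t_r$ be the number of hypotheses computed in the first $r$ rounds, and let $\ell_r$ be the length of the leader at that time. Besides consistency, Kocsis et al. (2013, Theorem 2) proved

$$r\le \ell_r<2r,\qquad \ell_r\ge\frac{\sqrt{2t_r+7}-1}{2}. \tag{1}$$

Their experiments suggested growth of order $t_r/\ln t_r$. They asked whether (1) is tight, and whether a convergence rate can be proved for particular boosting algorithms.

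We show that the answer depends on how fast the performance measure levels off relative to the exploration weights $h_r$ of the algorithm. The results are summarized below, where "default" means the weights $h_r(n)=e^{-n/\sqrt r}$ of the original experiments.

| Performance measure | Weights | Growth of $\ell_r$ |
|---|---|---|
| attains its maximum | any | $\Theta(t_r)$ |
| levels off more slowly than the weights decay | geometric or faster | $\Omega(t_r/\ln t_r)$, tight in the worst case |
| grows linearly | default | $\Omega(t_r/\ln t_r)$, and $\Theta(t_r)$ for values on a grid |
| converges as a power law | default | $\Omega(t_r^{2/3})$, tight in the worst case |
| converges geometrically | default | $O(\sqrt{t_r\ln t_r})$ on every instance |

The first row needs no assumption on the base algorithm. The others use a progress assumption, which we verify for AdaBoost and gradient boosting, and they also bound the performance of the leader.

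Section 2 reviews earlier work. Section 3 recalls the algorithm, with the improved bounds in Sect. 3.1 and their limits in Sect. 3.2. Specific boosting algorithms are treated in Sect. 4, and Sect. 5 concludes.

## 2 Related work

BoostingTree takes its selection rule from the MetaMax algorithm of György and Kocsis (2011), which adapts the convex hull rule of DIRECT (Jones et al. 1993). The bound (1) is modelled on Theorem 15 of the MetaMax paper, and we know of no later improvement of it. For a fixed number of search instances, György and Kocsis also showed that the optimal instances asymptotically receive a constant share of the steps. Our Theorem 1 has a similar conclusion, although here the number of candidates grows without bound. We use their exclusion criterion for the hull, restated as Lemma 1(b).

A gap between $\sqrt t$ and $t/\ln t$ is also known in optimistic optimization. When the near-optimality dimension is zero, SOO (Munos 2011) has error $e^{-\Omega(\sqrt t)}$. SequOOL (Bartlett et al. 2019) improves this to $e^{-\Omega(t/\ln t)}$ by prescribing how many nodes are opened at each depth. BoostingTree has no such schedule. The observed values decide how many nodes are expanded and how often a new leader must be lengthened, and these are the two costs we have to bound.

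Rates are known for a single sequence of randomly constrained boosting steps. Busa-Fekete and Kégl (2010) analysed AdaBoost with constraints chosen by a bandit algorithm. Lu and Mazumder (2020) proved linear convergence of randomized gradient boosting in terms of the minimal cosine angle. The one-step progress estimates in Sect. 4 are the standard ones from that work and from Freund and Schapire (1997). Our contribution is to carry such estimates through the tree search.

## 3 The BoostingTree algorithm

A model $M$ is a sum of weak hypotheses, and its length $l(M)$ is the number of terms. Given data $D$ and a constraint $C$, the base algorithm $A$ extends $M$ to $M+A(M,C,D)$. Starting from the empty model $M_0$ and applying every constraint at every node gives the *full tree*. Nodes reached by different sequences of constraints are regarded as different.

The performance measure $f$ is to be maximized, and $f(M_0)=0$, as in the original initialization. We write $\hat f(M)$ for the largest value of $f$ among $M$ and its ancestors.

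To *expand* a node is to generate one new child of it. The *cumulative length* $n(M)$ is $l(M)$ plus the number of children generated so far. A generated node is *active* if it has an unused constraint. For a node $M_i$ we abbreviate $n_i=n(M_i)$ and $\hat f_i=\hat f(M_i)$. Constraints are chosen as in the implementation of Kocsis et al. (2013, Sect. 4.2.1).

**Assumption 1** Every node has $K\ge2$ constraints. Each expansion draws a constraint uniformly from those not yet used at that node.

> **Parameters:** positive, strictly decreasing functions $h_r$ with $\lim_{n\to\infty}h_r(n)=0$.
>
> Start with the single node $M_0$. In round $r=1,2,\dots$:
>
> (a) Select each active $M_i$ for which some $c>0$ gives $\hat f_i+ch_r(n_i)>\hat f_j+ch_r(n_j)$ for all active $M_j$ with $(n_j,\hat f_j)\ne(n_i,\hat f_i)$. Keep one selected node for each cumulative length.
>
> (b) Expand each selected node once.
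>
> (c) The leader is a longest node among those with the largest $\hat f$. Expand the current leader repeatedly, until it is strictly longer than all other nodes and was generated in this round.

**Fig. 1** The BoostingTree algorithm of Kocsis et al. (2013)

The algorithm is shown in Fig. 1. Step (c) is stated in the form used in the original proof of (1), and the tie-breaking rules play no role below. The original numbering uses $h_{r-1}$ in round $r$; replacing $\sqrt r$ by $\sqrt{r-1}$ in the default weights changes none of our results.

The selected points $(h_r(n_i),\hat f_i)$ are consecutive corners of the upper convex hull of the active points. The leader is always a leaf, and hence active. We use four elementary facts.

**(F1)** If $M_i$ is selected and $M_j$ is active with $n_j\le n_i$, then $\hat f_j\le\hat f_i$. The inequality is strict if $n_j<n_i$.

**(F2)** Every round selects a node with the largest $\hat f$ (take $c$ small), and an active node with the smallest cumulative length (take $c$ large).

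**(F3)** We have $r\le t_r<2r^2$. Indeed, by (F1), the nodes selected in a round $r\ge2$ have distinct cumulative lengths in $[1,\ell_{r-1}]$. By (1), the round makes at most $\ell_{r-1}+\ell_r\le4r-4$ expansions.

**(F4)** All nodes of length at most $N$ are generated within $2K^{N+K-1}$ rounds. While one is missing, some active node has cumulative length at most $N+K-2$. By (F2), the round then generates a node of length at most $N+K-1$, and there are fewer than $2K^{N+K-1}$ of these. This is the original consistency argument with the count made explicit.

Put $\tau_r=\log_2(2r^2)$, so that $1\le\tau_r\le1+3\ln r$. The first part of the next lemma uses the branching of the tree. The second is a form of Lemma 3 of György and Kocsis (2011).

**Lemma 1** *The following hold at the start of round $r$.*

*(a) Every generated node $M$ has an active descendant $M'$, possibly $M$ itself, with $n(M')\le l(M)+\tau_r$.*

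*(b) Let $F$ be the largest value of $\hat f$ found so far. If $M_i$ is selected and $M_j$ is active with $n_j\le n_i$, then*

$$(F-\hat f_i)\,h_r(n_j)\le(F-\hat f_j)\,h_r(n_i). \tag{2}$$

*Proof* (a) Let $M'$ be a nearest descendant with at most one child, and let $j$ be its distance from $M$. The subtree of $M$ has at least $2^{j+1}-1$ nodes, so $2^{j+1}\le t_{r-1}+2\le2r^2$. The node $M'$ is active, and $n(M')\le l(M)+j+1$.

(b) Take a value $c$ for which $M_i$ is selected. Comparison with the leader gives $F-\hat f_i\le ch_r(n_i)$. Comparison with $M_j$ then gives

$$F-\hat f_j\ge F-\hat f_i+c\bigl(h_r(n_j)-h_r(n_i)\bigr)\ge(F-\hat f_i)\frac{h_r(n_j)}{h_r(n_i)}.\qquad\square$$

### 3.1 Growth of the leading model

On a finite dataset, NDCG and classification accuracy take finitely many values, so they attain their maximum on the full tree. For such measures the leader grows linearly. Counting the possible values would give a very large constant. The next theorem shows that only the length of an optimal model and the number of constraints matter.

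**Theorem 1** *Suppose Assumption 1 holds and $f$ attains its maximum over the full tree at a model $M^*$ of length $d$. Let $r_0$ be the round in which $M^*$ is generated, which is finite by (F4). Then, for any weights $h_r$ and all $r>r_0$,*

$$\ell_r\ge\frac{t_r-2t_{r_0}}{2(d+K+5)}.$$

*In particular, $\ell_r=\Theta(t_r)$.*

*Proof* Consider a round $s$ with $r_0<s\le r$. The previous leader is optimal, so the leader after step (b) has length at least $\ell_{s-1}$. No node is then longer than $\ell_{s-1}+1$. Hence step (c) makes at most two expansions.

At the start of the round, let $j$ be the distance from $M^*$ to its nearest active descendant. All $K^j$ descendants at distance $j$ have been generated, so $K^j\le t_r$. The active one has optimal $\hat f$. By (F1), every selected node therefore has cumulative length at most $d+K-1+\log_Kt_r$.

Selected nodes of cumulative length at most $\log_Kr-1$ produce children of length at most $\log_Kr$. There are at most $2r$ such children over all rounds. With $x=t_r/r$, the other selected nodes number at most $d+K+1+\log_Kx$ per round. Thus

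$$x\le t_{r_0}/r+d+K+5+\log_2x .$$

If $x\ge4$, then $\log_2x\le x/2$, and so $t_r\le2t_{r_0}+2(d+K+5)r$. The same bound is trivial if $x<4$. The result follows from $r\le\ell_r\le t_r$. □

Theorem 1 says nothing about the period during which the models are still improving. One might try to analyse that period by waiting for the models of the base algorithm to appear, but this takes too long. Suppose the root is selected when it has $j$ children. By (F1), every active node has cumulative length at least $j$. So every generated node of length $i<j$ has at least $j-i$ children, and the tree has at least $j!$ nodes of length $j$. A run with 5,000 hypotheses therefore tries at most seven constraints at the root, however large $K$ is.

We use instead a guarantee of progress from any model, which is what convergence proofs for boosting usually provide.

**Assumption 2** There are constants $0<p\le1\le b$ and a strictly increasing function $\psi$ on $[0,\infty)$, the *learning curve*, with the following properties. For every node of the full tree,

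$$\hat f(M)=\psi(g(M))\quad\text{for some}\quad 0\le g(M)\le b\,l(M).$$

Moreover, at least $pK$ constraints at each node $M$ are *good*, meaning that the resulting child $M'$ satisfies $g(M')\ge g(M)+1$.

Note that $\psi(0)=0$. Suppose, as Kocsis et al. do, that one constraint at each node reproduces the unconstrained step of $A$. If that step is good, we may take $p=1/K$, and $\psi(n)$ is the guarantee for $n$ steps of $A$.

Let $G_r$ be the value of $g$ at the leader after round $r$. The best performance found is then $\psi(G_r)$, and $G_r\le b\ell_r<2br$. A lower bound on $G_r$ is thus a convergence rate. The following theorem is our main result.

**Theorem 2** *Suppose Assumptions 1 and 2 hold, and let $0<\delta<1$. In each case below there is a constant $\Lambda$ such that, with probability at least $1-\delta$, the stated bound holds for all $r\ge1$.*

*(i) Suppose that, for some $B\ge1$ and $\beta\ge0$,*

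$$\psi(x+\tfrac12)\le Be^{\beta x}\bigl(\psi(x+\tfrac12)-\psi(x)\bigr)\qquad\text{for all }x\ge0. \tag{3}$$

*Suppose also that $h_r(n+1)\le\kappa h_r(n)$ for all $r,n$, where $\kappa<e^{-\beta b}$. Put $\omega=\ln(B/\kappa)/(\ln(1/\kappa)-\beta b)$. Then*

$$\min\{\ell_r,\,G_r+1\}\ge\frac{t_r}{(30\omega/p)\ln t_r+\Lambda}. \tag{4}$$

*(ii) With the default weights and $\psi(x)=ax$, the bound (4) holds with $\omega=1$. If, in addition, all values of $g$ are multiples of $1/Q$ for a positive integer $Q$, then*

$$b\,\ell_r\ge G_r\ge\frac p6\,(t_r-\Lambda). \tag{5}$$

*(iii) With the default weights and $\psi(x)=a(1-(1+x)^{-\alpha})$, where $\alpha>0$,*

$$\min\{\ell_r,\,G_r+1\}\ge t_r^{2/3}/\Lambda .$$

*In (i) and (ii), $\Lambda$ is bounded by a polynomial in $b$, $\omega$, $1/p$, $\ln(1/\delta)$ and, for (5), $\ln Q$. In (iii), it depends only on $\alpha,b,p,\delta$.*

Linear and power-law curves satisfy (3) for every $\beta>0$, so for them any weight $\kappa^n$ with $0<\kappa<1$ gives (4). The geometric curve $f^*(1-e^{-ax})$ satisfies (3) with $\beta=a$.

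*Proof* At any moment, let $G$ be the largest value of $g$ found so far. Call a generated node *close* if its value of $g$ exceeds $G-1/2$, and *distant* otherwise. Since $G$ never decreases, a distant node stays distant. Selected nodes are classified at the start of their round. We bound the two kinds separately.

*Step 1: progress.* A *trial* is the expansion of a close selected node in step (b), or any expansion in step (c). It *succeeds* if its constraint is good. A close node has no good child, since such a child would have value above $G$. The nodes expanded in step (c) are leaves. Thus all good constraints are still available in every trial, and each trial succeeds with conditional probability at least $p$.

Consider two sequences of trials: the expansions of the selected node with the largest $\hat f$, one in each round, and the expansions in step (c). If the second sequence is finite, pad it with successes. An actual success in the first sequence gives $G_r\ge G_{r-1}+1$, and one in the second raises $G$ by at least 1.

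In either sequence, the number of successes among the first $j$ trials stochastically dominates a binomial variable with parameters $j$ and $p$. By the Chernoff bound it is below $pj/2$ with probability at most $e^{-pj/8}$. Let $r_\delta=\lceil(8/p)\ln(36/(p\delta))\rceil$. Then

$$2\sum_{j\ge r_\delta}e^{-pj/8}\le(18/p)e^{-pr_\delta/8}\le\delta/2 .$$

So there is an event $E$ of probability at least $1-\delta/2$ on which

$$G_r\ge pr/2\qquad\text{for all }r\ge r_\delta, \tag{6}$$

and on which, for every $r$,

$$\text{step (c) makes at most }r_\delta+2G_r/p\text{ expansions in the first }r\text{ rounds.} \tag{7}$$

*Step 2: distant nodes.* We find a deterministic integer $r_0\ge r_\delta$ and a nondecreasing sequence $N_r=o(r)$ such that, on $E$, every distant node selected in a round $r>r_0$ has cumulative length at most $N_r$. Write $G=G_{r-1}$, $F=\psi(G)$ and $g_i=g(M_i)$.

In case (i), Lemma 1(a) applied to the root gives an active $M_j$ with $n_j\le\tau_r$. Let $M_i$ be distant and selected, with $n_i>\tau_r$. We have $F\ge\psi(g_i+1/2)$ and $g_i\le bn_i$, so (2) and (3) give

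$$\kappa^{-(n_i-\tau_r)}\le\frac F{F-\psi(g_i)}\le\frac{\psi(g_i+1/2)}{\psi(g_i+1/2)-\psi(g_i)}\le Be^{\beta bn_i}.$$

Taking logarithms and using $\tau_r\ge1$ yields $n_i\le\omega\tau_r$. As $\omega\ge1$, we may take $N_r=\omega\tau_r$.

In case (ii) we prove slightly more. Fix $0<\eta\le1/2$, and let $M_i$ be selected with $g_i\le G-\eta$. Let $M_j$ be an active node of smallest cumulative length, so that $n_j\le\tau_r$. Suppose $u=n_i-n_j\ge1$. By (2),

$$\eta\le G-g_i\le Ge^{-u/\sqrt r}.$$

Consequently,

$$u\le\sqrt r\ln(2br/\eta),\qquad g_i\ge G\bigl(1-e^{-u/\sqrt r}\bigr)\ge\frac{Gu}{u+\sqrt r}.$$

On the other hand, $g_i\le b(u+\tau_r)\le2bu\tau_r$. Together these give

$$G\le2b\tau_r\sqrt r\,\bigl(1+\ln(2br/\eta)\bigr).$$

This contradicts (6) once $r$ exceeds $r_\delta$ and a polynomial in $b$, $1/p$ and $\ln(1/\eta)$. For such $r$,

$$\text{a selected node with }g_i\le G-\eta\text{ has the smallest cumulative length.} \tag{8}$$

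With $\eta=1/2$, this allows $N_r=\tau_r$.

In case (iii), let $r$ be large and apply Lemma 1(a) to the leader of round $\lceil\sqrt r\rceil$. By (1) and (6), we obtain an active $M_j$ with $n_j\le3\sqrt r$ and $g_j\ge p\sqrt r/2$. Let $M_i$ be distant and selected, with $v=n_i/\sqrt r>3$. By (2),

$$e^{v-3}\le\frac{F-\hat f_j}{F-\hat f_i}. \tag{9}$$

The numerator is at most $a$. The denominator is at least $\psi(G)-\psi(G-\frac12)\ge\frac{a\alpha}2(1+2br)^{-\alpha-1}$. Thus $n_i=O(\sqrt r\ln r)$, and (6) gives $1+g_i\le(1+G)/2$ for large $r$. We can now use the sharper estimates

$$F-\hat f_i\ge a(1-2^{-\alpha})(1+g_i)^{-\alpha}\ge a(1-2^{-\alpha})(2bn_i)^{-\alpha},\qquad F-\hat f_j\le a(p\sqrt r/2)^{-\alpha}.$$

Substituting them into (9) gives $e^{v-3}\le(4bv/p)^\alpha/(1-2^{-\alpha})$. Hence $v\le v_0$ for a constant $v_0=v_0(\alpha,b,p)\ge3$, and we take $N_r=v_0\sqrt r$.

In all three cases, enlarge $r_0$ so that $b(N_r+1)+1/2\le p(r-1)/2$ for $r>r_0$. By (6), on $E$ and after round $r_0$,

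$$\text{expanding a distant node produces a distant node.} \tag{10}$$

In cases (i) and (ii), all requirements on $r_0$ are met by a polynomial in the parameters listed in the theorem.

*Step 3: close nodes.* Fix $R>r_0$ and put

$$\lambda=\lambda_R=2r_0^2+\lceil p^{-1}\ln(6R^4/\delta)\rceil .$$

Divide rounds $r_0+1,\dots,R$ into *stages*. A stage is either a whole step (b) or a single expansion in step (c). It is *wide* if it has at least $\lambda$ trials, and *narrow* otherwise. It is *successful* if one of its trials succeeds.

List the trials of the narrow stages in chronological order. Whether a stage is narrow is known before its constraints are drawn, so every entry of the list succeeds with conditional probability at least $p$.

Let $E_R$ be the event that every wide stage is successful and the list has no $\lambda$ consecutive failures. There are at most $R$ wide stages and, by (F3), fewer than $2R^2$ entries in the list. Therefore

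$$\Pr(E_R^c)\le3R^2e^{-p\lambda}\le\delta/(2R^2).$$

Summing over $R\ge2$ shows that $E$ and all the $E_R$ hold with probability at least $1-\delta$. We assume from now on that they do.

Let $X$ be the number of close nodes before a stage with $k$ trials, and let $X'$ be their number after it. Clearly $k\le X$. If the stage is successful, $G$ increases by more than $1/2$, so all older nodes become distant. In view of (10),

$$X'\le k\ \text{ after a successful stage},\qquad X'\le X+k\ \text{ after any stage}.$$

The number of close nodes is thus at most $\lambda$ after each successful narrow stage. By (F3), the same holds at the end of round $r_0$.

Consider the period from one of these moments to the next successful narrow stage. The wide stages in it are successful, so they do not increase the number of close nodes. The narrow stages in it consist of consecutive failures in the list, so together they add fewer than $\lambda$ close nodes. It follows that there are always fewer than $2\lambda$ close nodes, and every stage has fewer than $2\lambda$ trials.

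*Step 4: counting.* The first $r_0$ rounds make fewer than $2r_0^2$ expansions. Each later round up to $R$ selects at most $N_R$ distant nodes and $2\lambda$ close ones. By (7) and $G_R<2bR$,

$$t_R\le3r_0^2+R\,(N_R+2\lambda_R+4b/p). \tag{11}$$

We can also charge the trials to the progress made. There are at most $2G_R$ successful stages, each with fewer than $2\lambda$ trials. The remaining trials form at most $2G_R+1$ runs of failures in the list, each shorter than $\lambda$. Since $R\le2G_R/p$ by (6),

$$t_R\le2r_0^2+(G_R+1)(2N_R/p+6\lambda_R). \tag{12}$$

In cases (i) and (ii), $N_R\le\omega(1+3\ln R)$, and $\lambda_R$ is at most $(4/p)\ln R$ plus a constant. The coefficients of $\ln R$ in (11) and (12) are then $3\omega+8/p$ and $(6\omega+24)/p$, and both are at most $30\omega/p$. Since $R\le\ell_R\le t_R$, we obtain (4).

In case (iii), (11) gives $t_R=O(R^{3/2})$. The claim follows from $\ell_R\ge R$ and (6).

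To prove (5), use (8) with $\eta=1/(2Q)$. Every node selected after round $r_0$ has either the largest $\hat f$ or the smallest cumulative length. By (F1), at most two nodes are selected in each such round. Then (6) and (7) give

$$t_R\le3r_0^2+2R+2G_R/p\le3r_0^2+6G_R/p .$$

Finally, all the bounds hold trivially for $R\le r_0$ if $\Lambda\ge2r_0^2$. □

Theorem 2 also applies to a measure that improves only up to some level. Suppose good constraints are guaranteed only at nodes with $g<G^*$. Below the first node with $g\ge G^*$ on each path, redefine the values so that every step adds 1 to $g$. Assumption 2 then holds, and the run is unchanged until such a node is generated. The bounds therefore hold for all rounds that end with $G_r<G^*$.

### 3.2 Limits of the bounds

Theorem 2(i) requires the weights to decay faster than the learning curve levels off. The default weights violate this for every geometric curve. In that situation the order $\sqrt{t_r}$ is correct, up to a factor $\sqrt{\ln t_r}$, on every instance with bounded one-step gains.

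**Theorem 3** *Suppose Assumptions 1 and 2 hold with $\psi(x)=f^*(1-e^{-ax})$, where $a>0$, and that $g(M')\le g(M)+b$ whenever $M'$ is a child of $M$. With the default weights, almost surely,*

$$G_r/b\le\ell_r=O\bigl(\sqrt{t_r\ln t_r}\bigr).$$

*Proof* Let $M_1,\dots,M_k$ be the nodes selected in round $r$, with $n_1<\dots<n_k$. By (F1), (F2) and Lemma 1(a), we have $g_1\le b\tau_r$, $g_k=G_{r-1}$ and $n_k<2r$. Put $q=\lfloor\tau_r\rfloor+1$. We claim that, for $2\le i\le k$,

$$a(g_i-g_{i-1})\le abq+\ln\sqrt r+(n_i-n_{i-1})/\sqrt r. \tag{13}$$

If $l(M_i)<q$, then $g_i\le bq$ and (13) holds. Otherwise, apply Lemma 1(a) to the ancestor of $M_i$ at distance $q$. This gives an active node with cumulative length $n'<n_i$ and value $g'\ge g_i-bq$. If $n'\le n_{i-1}$, then $g'\le g_{i-1}$ by (F1), and again (13) holds.

In the remaining case, $n_{i-1}<n'<n_i$. The point of this node lies on or below the hull edge between $M_{i-1}$ and $M_i$. Hence $e^{-ag'}\ge\rho\,e^{-ag_{i-1}}$, where

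$$\rho=\frac{h_r(n')-h_r(n_i)}{h_r(n_{i-1})-h_r(n_i)}\ge\bigl(e^{1/\sqrt r}-1\bigr)\frac{h_r(n_i)}{h_r(n_{i-1})}\ge\frac{e^{-(n_i-n_{i-1})/\sqrt r}}{\sqrt r}.$$

Taking logarithms proves (13). Summing over $i$, we get

$$aG_{r-1}\le k\,(abq+\ln\sqrt r)+2\sqrt r .$$

The proof of (6) did not use the form of $\psi$ or $h_r$, and $\delta$ was arbitrary. So almost surely $G_{r-1}\ge p(r-1)/2$ for all large $r$. It follows that $k=\Omega(r/\ln r)$, and hence $t_r=\Omega(r^2/\ln r)$. Since $\ell_r<2r$ and $r\le t_r$, the theorem follows. □

Next we show that the orders in Theorem 2(i), Theorem 2(iii) and (1) cannot be improved under their hypotheses. The examples are artificial, in that the performance depends only on the length of the model.

**Theorem 4** *For each statement below there are a tree and weights, satisfying Assumptions 1 and 2 with $K=2$ and $p=1$, for which the stated bound holds along an infinite sequence of rounds.*

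*(a) The hypotheses of Theorem 2(i) hold, and $\ell_r=O(t_r/\ln t_r)$.*

*(b) The hypotheses of Theorem 2(iii) hold, with any given $\alpha>0$, and $\ell_r=O(t_r^{2/3})$.*

*(c) The default weights are used, and $\ell_r=O(\sqrt{t_r})$.*

*Proof* Let $g(M)=\Gamma(l(M))$ with $\Gamma$ strictly increasing. Fix $N$ and put $r_1=2^{N+2}$. By (F4), after round $r_1$ all $2^N$ nodes of length $N$ exist and no shorter node is active. In each example we find $J$ with the following property:

$(*)$ In every round after $r_1$, and for each $N\le n<N+J$, a leaf of length $n$ is selected whenever there is one.

Let $z_n(r)$ be the number of nodes of length $n$ after round $r$. If $z_{n+1}(r)<z_n(r)$, there is a leaf of length $n$. So $(*)$ gives

$$z_{n+1}(r+1)\ge\min\{z_{n+1}(r)+1,\ z_n(r)\}.$$

By induction on $r\ge r_1$, we get $z_{N+j}(r)\ge\min\{r-r_1-j,\,2^N\}$ for $0\le j\le J$. Therefore

$$t_R\ge J2^N\qquad\text{for }R=5\cdot2^N+J. \tag{14}$$

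To verify $(*)$, it suffices to find a function $U$ with three properties:

- Every active node of cumulative length $x$ has $\hat f\le U(x)$.
- For $N\le n<N+J$, the leaves of length $n$ have $\hat f=U(n)$.
- Each such $n$ is the unique maximizer of $U(x)+ch_r(x)$ for some $c>0$.

The last property holds if $1-U$ is a positive multiple of $h_r^{\,s}$ with $s>1$, by strict concavity.

(a) Take $\psi(x)=1-e^{-x}$ and $h_r(n)=e^{-9n/5}$. Let $\Gamma(0)=0$. Let $\Gamma(n+1)-\Gamma(n)$ be 2 if $4^j\le n<2\cdot4^j$ for some $j\ge0$, and 1 otherwise. At most $2n/3$ of the first $n$ increments equal 2, so we may take $b=5/3$. Condition (3) holds with $\beta=1$, and $\kappa=e^{-9/5}<e^{-\beta b}$.

For $N=4^j$, take $J=N$ and $U(x)=1-e^{-\Gamma(N)-2(x-N)}$. The three properties hold, with $s=10/9$. By (14), $t_R\ge N2^N$, while $\ell_R=O(2^N)$ and $\ln t_R=O(N)$.

(b) Take $\Gamma(n)=n$ and $U(x)=\psi(x)=1-(1+x)^{-\alpha}$. Suppose $1+n<\alpha\sqrt r$, and choose $c$ so that the derivative of $U+ch_r$ vanishes at $n$. That derivative has the sign of

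$$\alpha(1+x)^{-\alpha-1}e^{x/\sqrt r}-c/\sqrt r,$$

which decreases until $1+x=(\alpha+1)\sqrt r$ and increases afterwards. Thus $U+ch_r$ rises until $x=n$, then falls, and finally rises towards its limit 1. Its value at $n$ is

$$1+(1+n)^{-\alpha-1}(\alpha\sqrt r-1-n)>1,$$

so $n$ is the unique maximizer. For large $N$, property $(*)$ therefore holds with $J=\lfloor\alpha2^{N/2}\rfloor$. By (14), $t_R=\Omega(R^{3/2})$.

(c) Take $\Gamma(n)=n$ and $U(x)=\psi(x)=1-e^{-x}$, so that $s=\sqrt r$. With $J=2^N$, (14) gives $t_R\ge R^2/36$. □

## 4 Applications

We now verify Assumption 2 for two standard boosting algorithms on a dataset of $m$ examples. In both, the $K$ constraints are subfamilies that together cover the weak hypotheses, such as the stumps on each of $K$ features. One constraint at each node thus gives an unconstrained step, and we take $p=1/K$.

### 4.1 The AdaBoost algorithm

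Let the labels and the weak classifiers take values $\pm1$, and let each subfamily be closed under negation. Assume that no single classifier is perfect. Assume also that, for every weighting of the data, some classifier has error at most $1/2-\gamma$. Let

$$L(M)=\frac1m\sum_{i=1}^m e^{-y_iM(x_i)},\qquad f=-\ln L .$$

A step with weighted error $\epsilon\in(0,1/2]$ multiplies $L$ by $2\sqrt{\epsilon(1-\epsilon)}$ (Freund and Schapire 1997). This factor lies in $[\sqrt\epsilon,1]$, and it is at most $e^{-2\gamma^2}$ for an unconstrained step. We therefore take $\psi(x)=2\gamma^2x$.

It remains to find $b$. Consider a path of $l\ge1$ steps with errors $\epsilon_1,\dots,\epsilon_l$. Step $s$ multiplies the normalized weight of a misclassified example by $1/(2\epsilon_s)$, and every other weight by at least $1/2$. The weights start at $1/m$ and never exceed 1. So, for each example, the product of the $\epsilon_s$ over the steps that misclassify it is at least $2^{-l}/m$. Every step misclassifies some example, so $\prod_s\epsilon_s\ge(2^{-l}/m)^m$. It follows that $f\le\frac12lm\ln(2m)$, and $b=m\ln(2m)/(4\gamma^2)$ suffices.

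Suppose next that $f$ is rounded down to a multiple of some $\Delta\in(0,2\gamma^2]$, and put $Q=\lfloor2\gamma^2/\Delta\rfloor$. An unconstrained step raises the rounded measure by at least $Q\Delta\ge\gamma^2$. Assumption 2 then holds with $\psi(x)=Q\Delta x$ and twice the above $b$, and the values of $g$ are multiples of $1/Q$. Theorem 2(ii) gives the following.

**Corollary 1** *With the default weights and $f=-\ln L$, with probability at least $1-\delta$,*

$$\ell_r\ge\frac{t_r}{30K\ln t_r+\Lambda}\qquad\text{for all }r.$$

*If $f$ is rounded as above, then with probability at least $1-\delta$ we have $\ell_r=\Theta(t_r)$, and the leader satisfies*

$$L\le\exp\Bigl(-\frac{\gamma^2(t_r-\Lambda)}{6K}\Bigr)\qquad\text{for all }r.$$

An unconstrained step costs $K$ constrained searches. For the same work, the usual guarantee for AdaBoost is $\exp(-2\gamma^2t_r/K)$. With the rounded measure, BoostingTree thus loses at most a factor 12 in the asymptotic exponent, however fine the rounding is.

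### 4.2 The gradient boosting algorithm

Identify a model with its vector of scores in $\mathbb R^m$. Each tree shape defines the subspace $V$ of score vectors that are constant on its leaves. Let $S$ be the sum of these finitely many subspaces, and write $P$ for orthogonal projection. By compactness, the minimal cosine angle

$$\theta=\min_{v\in S,\ \|v\|=1}\ \max_V\|P_Vv\|$$

is positive.

Let the loss $L$ be $\mu$-strongly convex with a $\sigma$-Lipschitz gradient. For the squared loss this holds on every dataset with $\mu=\sigma$. A boosting step chooses a permitted $V$ that maximizes $z=\|P_V\nabla L(M)\|^2$. It then adds $-(\nu/\sigma)P_V\nabla L(M)$, where $0<\nu<1/2$ is the learning rate. Put $\varepsilon(M)=L(M)-\min_SL$, and exclude the trivial case $\varepsilon(M_0)=0$. The performance measure is $f(M)=L(M_0)-L(M)$.

By smoothness and convexity, a step reduces $L$ by between $\nu z/(2\sigma)$ and $\nu z/\sigma$. We also have

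$$2\mu\,\varepsilon(M)\le\|P_S\nabla L(M)\|^2\le2\sigma\,\varepsilon(M).$$

Every step therefore multiplies $\varepsilon$ by a factor in $[1-2\nu,1]$. For an unconstrained step, $z\ge\theta^2\|P_S\nabla L(M)\|^2$, so the factor is at most $e^{-a}$ with $a=\nu\theta^2\mu/\sigma$.

Thus Assumption 2 and the one-step bound of Theorem 3 hold with

$$\psi(x)=\varepsilon(M_0)(1-e^{-ax}),\qquad e^{-ab}=1-2\nu .$$

Theorem 2(i), applied for every $\delta$, and Theorem 3 now give the following.

**Corollary 2** *Let $\varepsilon_r$ be the excess loss of the leader after round $r$. The following hold almost surely.*

*(a) If $h_r(n)=\kappa^n$ with $0<\kappa<1-2\nu$, then $\ell_r=\Omega(t_r/\ln t_r)$ and $\varepsilon_r\le e^{-\Omega(t_r/\ln t_r)}$.*

*(b) With the default weights, $\ell_r=O(\sqrt{t_r\ln t_r})$ and $\varepsilon_r\ge e^{-O(\sqrt{t_r\ln t_r})}$.*

### 4.3 Discussion

The condition in Corollary 2(a) does not involve the data. For instance, $h_r(n)=2^{-n}$ works for every learning rate below $1/4$. The two corollaries therefore give two ways to avoid square-root growth without changing the algorithm. One can fix a geometric weight, or one can score a loss that tends to zero on a logarithmic scale.

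These results concern the training performance of the leader. In the fast regimes few models of intermediate length are expanded, and we make no claim about the best model of a prescribed length. We also have not verified Assumption 2 for LambdaMART scored by NDCG. Theorem 1 covers that combination, but only after an optimal model has been found, which may take exponentially long.

## 5 Conclusions

We improved the $\Omega(\sqrt{t_r})$ bound for BoostingTree to linear order for every performance measure that attains its maximum. Under a one-step progress assumption we obtained finite-time bounds of order $t_r$, $t_r/\ln t_r$ and $t_r^{2/3}$, together with convergence rates. Some hypothesis is necessary, since the original order is attained. With the default weights it is nearly attained by least-squares boosting on every nontrivial dataset.

We have not determined whether the logarithm in Theorem 2(ii) is needed for unrounded measures, or whether the factor $\sqrt{\ln t_r}$ can be removed from Theorem 3. A finite-time analysis for ranking measures that improve only through a surrogate loss also remains open.

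## References

Bartlett, P. L., Gabillon, V., & Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Proceedings of the 30th international conference on algorithmic learning theory*, PMLR 98 (pp. 184–206).

Busa-Fekete, R., & Kégl, B. (2010). Fast boosting using adversarial bandits. In *Proceedings of the 27th international conference on machine learning* (pp. 143–150).

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

György, A., & Kocsis, L. (2011). Efficient multi-start strategies for local search algorithms. *Journal of Artificial Intelligence Research*, *41*, 407–444.

Jones, D. R., Perttunen, C. D., & Stuckman, B. E. (1993). Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, *79*(1), 157–181.

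Kocsis, L., György, A., & Bán, A. N. (2013). BoostingTree: parallel selection of weak learners in boosting, with application to ranking. *Machine Learning*, *93*, 293–320.

Lu, H., & Mazumder, R. (2020). Randomized gradient boosting machine. *SIAM Journal on Optimization*, *30*(4), 2780–2808.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in neural information processing systems 24* (pp. 783–791).
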